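# A SHORT PROOF THAT WEISFEILER–LEMAN IDENTIFIES EMBEDDED GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

De Santis et al. (2027) proved that four pebbles distinguish any two non-equivalent graphs embedded on oriented surfaces, and that the Weisfeiler–Leman dimension of embedded graphs is exactly three. Their proof constructs a walk that closes up in one embedding but not in the other. We give a simpler proof that needs no such walk: once an edge is pebbled, Duplicator's replies in the next round already form an isomorphism. We obtain the following: (i) on rotation structures with $m$ edges, Spoiler wins with four pebbles in $m+2$ rounds, improving on $4m+2$; (ii) the same argument gives their three-pebble theorem for oriented edges; (iii) a separate short argument gives their theorem that cyclic color refinement identifies embedded trees.

## 1 INTRODUCTION

A cellular embedding of a graph on an oriented surface is determined by its *rotation system*, the cyclic order of the neighbors at each vertex (Edmonds, 1960). Recording these orders in a ternary relation lets the Weisfeiler–Leman (WL) algorithm see the embedding. Grohe & Verbitsky (2006) showed that dimension four then identifies every embedded graph. The main theorem of De Santis et al. (2027, Theorem 5.1) lowers this to the optimal value three, through a winning strategy for Spoiler in the 4-pebble game.

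Their strategy rests on a separating-word lemma. They build a candidate map between the oriented edges of the two graphs and examine three cases, according to how it can fail to be an isomorphism. This yields a sequence of steps that returns to its start in exactly one graph. A second lemma translates between isomorphisms on oriented edges and on vertices. Spoiler then selects a graph and an endpoint to mark, and follows the sequence while Duplicator is forced to copy him.

We keep their observation that Duplicator must copy a walk, and we dispense with both lemmas. Spoiler pebbles an edge and leaves a third pebble on an *arbitrary* vertex $x$. He can now carry the pebbled edge to any edge $e$, and Duplicator's forced walk does not depend on $x$. Her reply to $x$ therefore respects all relations between $x$ and $e$, for every $e$. Each instance of a relation involves at most an edge and one more vertex, so her replies form an isomorphism. The full argument is the proof of Theorem 5.1 below. Table 1 lists the results.

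**Table 1:** Rounds that suffice for Spoiler, where $m\ge1$ is the smaller number of edges.

| Structures compared | Pebbles | De Santis et al. | This paper |
|---|---|---|---|
| Two rotation structures | 4 | $4m+2$ | $m+2$ |
| A rotation structure and any structure | 4 | $4m+2$ | $m+3$ |
| Two dart structures | 3 | $4m+1$ | $2m+2$ |

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 treats trees. Section 5, which is independent of it, proves the main theorem, and Section 6 concludes. Appendix A verifies the matching lower bounds by hand.

## 2 RELATED WORK

**WL on embedded graphs.** Grohe & Verbitsky (2006) use the ternary encoding and win with five pebbles in logarithmically many rounds, by making Duplicator respect a system of vertex coordinates (see also Verbitsky, 2007). The tests and identification theorems considered here are due to De Santis et al. (2027). We take three ideas from them: forcing a walk with three pebbles while a fourth stays put, the cube as a lower bound, and aligning cyclic orders in a tree at the parent's color. When the embedding is not part of the input, the problem is much harder. For planar graphs, Kiefer et al. (2019) bounded the dimension by three, and García et al. (2026) determined it to be two.

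**Isomorphisms from a base point.** It is classical that an isomorphism of embedded graphs is determined by the image of one oriented edge; this underlies the algorithm of Weinberg (1966). Matching elements by their relation to a base point is also how one proves that coherent configurations with a regular point are separable (see Evdokimov & Ponomarenko, 2009). Our proof applies this principle inside the game. It needs only four pebbles because the pebbles on the base edge are themselves used for walking. For trees we use the familiar link between color refinement and covering maps (Angluin, 1980; Krebs & Verbitsky, 2015).

## 3 BACKGROUND

All structures are finite and nonempty. Embedded graphs are simple and connected and have at least one edge.

**Relational structures and $k$-WL.** The *atomic type* $\mathrm{atp}(\bar v)$ of a tuple lists the equalities and relation instances among its entries. The algorithm $k$-WL first colors each $k$-tuple by its atomic type. It then repeatedly refines the color of $\bar v$ by the *aggregate*

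$$\{\!\{\,(\mathrm{atp}(\bar v,w),\ c_{\bar v[1\leftarrow w]},\dots,c_{\bar v[k\leftarrow w]})\,\}\!\},$$

where $w$ ranges over the structure, $c$ is the current coloring, and $\bar v[i\leftarrow w]$ is $\bar v$ with its $i$-th entry replaced by $w$. The *count-free* variant aggregates sets instead of multisets. Two structures are refined jointly until the partition stabilizes. They are *distinguished* if their multisets of stable colors differ.

**The pebble game.** The game $\mathrm{EF}^k(\mathcal A,\mathcal B)$ uses $k$ pairs of pebbles $p_1,\dots,p_k$. In each round Spoiler places or moves a pebble in either structure, and Duplicator places its twin in the other. Spoiler wins as soon as the two pebbled tuples have different atomic types. If he cannot force a win within $r$ rounds, Duplicator has a strategy that survives $r$ rounds. The only result we import is the standard passage from games to WL.

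**Theorem 3.1** (Cai et al., 1992; Immerman, 1999). *If Spoiler can force a win in $\mathrm{EF}^{k+1}(\mathcal A,\mathcal B)$, then both $k$-WL and count-free $k$-WL distinguish $\mathcal A$ from $\mathcal B$.*

**Rotation systems.** An *embedded graph* $(G,\pi)$ is a graph $G=(V,E)$ with a cyclic permutation $\pi_v$ of each neighborhood $N(v)$. Two embedded graphs are *equivalent* if some graph isomorphism commutes with these permutations. A *dart* is a pair $(u,v)$ with $uv\in E$; its *tail* is $u$ and its *head* is $v$. On the set $D$ of darts, put

$$\sigma(u,v)=(u,\pi_u(v)),\qquad \tau(u,v)=(v,u).$$

- The *rotation structure* is $\mathcal R=\langle V,E,T\rangle$, where $T(u,v,w)$ means that $uv\in E$ and $\pi_u(v)=w$.
- The *dart structure* is $\mathcal D=\langle D,R_\sigma,R_\tau\rangle$, where $R_s(d,e)$ means that $s(d)=e$.

Each determines $(G,\pi)$ up to equivalence. In $\mathcal D$, the vertices and edges are the orbits of $\sigma$ and $\tau$.

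A *walk* moves from dart to dart by steps $\sigma$ and $\tau$. Walks reach every dart, and the following count serves only to bound the number of rounds.

**Lemma 3.2.** *From any dart, walks with at most $j$ $\sigma$-steps reach both darts of at least $\min\{j+1,|E|\}$ edges. Walks with at most $j$ steps in total reach at least $\min\{j+1,|D|\}$ darts.*

*Proof.* In both cases the reached set grows with $j$ until it is closed under $\sigma$ and $\tau$, and in the first case it grows by whole edges. A nonempty closed set is all of $D$, since each $\pi_v$ is cyclic and $G$ is connected. □

## 4 THE CYCLIC WEISFEILER–LEMAN TEST

The cyclic test CWL starts from a constant vertex coloring. It refines the color of each vertex by the sequence of its neighbors' colors in rotation order, up to cyclic shift. The stable coloring $c$ of a disjoint union of embedded graphs therefore satisfies:

**(S)** If $c_v=c_{v'}$, then some bijection $N(v)\to N(v')$ preserves colors and cyclic order.

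De Santis et al. prove the next theorem by showing that colors determine eccentricities, and then treating trees with one and two centers separately. Branch sizes give a shorter route.

**Theorem 4.1.** *An embedded tree $(H,\pi)$ and an embedded graph $(G,\pi')$ have the same multiset of stable CWL colors if and only if they are equivalent.*

*Proof.* An equivalence preserves colors at every iteration. Conversely, suppose the multisets agree, so that both graphs have the same number $n$ of vertices.

For a dart $(u,v)$ of $H$, let $s(u,v)$ be the number of vertices in the component of $H-u$ containing $v$. Then

$$s(u,v)=1+\sum_{w\in N(v)\setminus\{u\}}s(v,w).$$

By (S), the pair $(c_u,c_v)$ determines the multiset of colors on $N(v)\setminus\{u\}$. By induction on $s(u,v)$, it therefore determines $s(u,v)$.

Root $H$ at a centroid $r$, that is, a vertex minimizing the sum of distances to all vertices. Moving from $r$ to a neighbor $v$ changes this sum by $n-2s(r,v)$, so $s(r,v)\le n/2$. Hence, for any vertex $v$ with parent $p$ and child $w$,

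$$s(v,w)<s(p,v)\le n/2\le s(v,p).$$

Thus $c_w\ne c_p$: the parent's color occurs exactly once in $N(v)$.

Let $\varphi(r)$ be a vertex of $G$ with color $c_r$, and extend $\varphi$ outward from the root. At a vertex $v$, take the bijection $N(v)\to N(\varphi(v))$ given by (S). If $v$ has a parent $p$, this bijection sends $p$ to $\varphi(p)$, the only neighbor of $\varphi(v)$ with color $c_p$. Use it to define $\varphi$ on the children of $v$.

The resulting map sends each $N(v)$ bijectively onto $N(\varphi(v))$ and preserves the cyclic order. Its image is closed under adjacency, so it is onto. Both graphs have $n$ vertices, so it is a bijection and hence an equivalence. □

## 5 THE TOPOLOGICAL WEISFEILER–LEMAN TESTS

Following De Santis et al., we write $k$-TWL$^{\mathcal R}$ for $k$-WL on the rotation structure and $k$-TWL$^{\mathcal D}$ for $k$-WL on the dart structure.

### 5.1 The Rotation Structure

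**Theorem 5.1.** *If the rotation structures $\mathcal R=\langle V,E,T\rangle$ and $\mathcal R'=\langle V',E',T'\rangle$ are not isomorphic, then Spoiler wins $\mathrm{EF}^4(\mathcal R,\mathcal R')$ within $m+2$ rounds, where $m=\min\{|E|,|E'|\}$.*

Theorem 3.1 turns this into completeness, and Appendix A.1 shows that the dimension cannot be lowered.

**Corollary 5.2.** *Both 3-TWL$^{\mathcal R}$ and its count-free variant distinguish two rotation structures exactly when they are not isomorphic.*

**Proposition 5.3.** *The cube has two non-equivalent embeddings that 2-TWL$^{\mathcal R}$ does not distinguish.*

*Proof of Theorem 5.1.* By symmetry assume $|E|=m$. Fix a strategy with which Duplicator survives $m+2$ rounds. We extract an isomorphism from it.

In the first two rounds, Spoiler puts $p_1,p_2$ on a dart $d$ of $\mathcal R$, and Duplicator answers with a dart $d'$. For $x\in V$ and $x'\in V'$, write $x\sim x'$ if she answers $p_3$ on one of them by the other in round three. Every vertex of either structure has at least one partner under $\sim$.

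For each dart $e$ of $\mathcal R$, fix a walk from $d$ to $e$ with at most $m-1$ $\sigma$-steps (Lemma 3.2). Let $e'$ be the dart reached from $d'$ by the same steps. Viewing a dart as a pair of vertices, we claim that

$$\mathrm{atp}(e,x)=\mathrm{atp}(e',x')\qquad\text{whenever }x\sim x'. \tag{$*$}$$

Indeed, Spoiler leaves $p_3$ on $x,x'$ and follows the walk with the other three pebbles. Two of them mark the current dart and one is spare. A $\tau$-step needs no move. For a $\sigma$-step from $(u,v)$, pebbled opposite $(u',v')$, he puts the spare pebble on $\pi_u(v)$. To preserve $T$, Duplicator must answer $\pi'_{u'}(v')$. The old head pebble becomes the spare. After at most $3+(m-1)$ rounds in total, $(e,x)$ is pebbled opposite $(e',x')$. This proves $(*)$.

Given $u\in V$, choose a dart $e$ with tail $u$. For all $x\sim x'$, the equalities in $(*)$ say that $x=u$ if and only if $x'$ is the tail of $e'$. So $u$ has exactly one partner and shares it with no other vertex. Since every vertex of $V'$ has a partner, $\sim$ is a bijection $\varphi\colon V\to V'$. Taking $x$ to be either end of a dart $e$ in $(*)$ gives $e'=\varphi(e)$.

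Thus $(*)$ says that $\varphi$ preserves the atomic type of $(u,v,x)$ for every edge $uv$ and every vertex $x$. Every $u$ has a neighbor $v$, so $E(u,x)\Leftrightarrow E'(\varphi u,\varphi x)$ for all $u,x$. Also $T(u,v,x)\Leftrightarrow T'(\varphi u,\varphi v,\varphi x)$ when $uv$ is an edge, and both sides are false when it is not. Hence $\varphi$ is an isomorphism. □

This proof never uses that $\mathcal R'$ is connected or that its rotations are single cycles. It therefore also gives the more general Theorem C.2 of De Santis et al., for which they need a further analysis of four cases.

**Theorem 5.4.** *Let $\mathcal R$ be a rotation structure and $\mathcal R'$ any non-isomorphic structure with the same vocabulary. If $\langle V',E'\rangle$ is a simple graph with at least one edge, Spoiler wins $\mathrm{EF}^4(\mathcal R,\mathcal R')$ within $m+3$ rounds, where $m=\min\{|E|,|E'|\}$. Otherwise he wins within two rounds.*

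*Proof.* In the latter case he pebbles a loop or an asymmetric pair of $E'$, or an edge of $E$ if $E'$ is empty.

In the former case, suppose Duplicator survives $m+3\ge4$ rounds. Then $T'(u,v,w)$ implies $E'(u,v)$, and it holds for at most one $w$ given $u,v$. Otherwise Spoiler would win by pebbling the at most four offending elements. These are the only properties of $T'$ used above, since each step of the walk from $d'$ exists by Duplicator's survival. So if $|E|=m$, that proof gives an isomorphism.

If $|E|>m$, Lemma 3.2 supplies darts $e$ on $m+1$ distinct edges, each reached with at most $m$ $\sigma$-steps, and $(*)$ holds for these darts. The corresponding $e'$ lie on distinct edges of $\mathcal R'$: if $x\sim x'$ and $x$ is an end of $e$ but not of $f$, then $x'$ is an end of $e'$ but not of $f'$. This contradicts $|E'|=m$. □

Together with Theorem 3.1 and Proposition 5.3, this shows that the WL dimension of embedded graphs is exactly three.

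### 5.2 The Dart Structure

Here a dart occupies one pebble instead of two, so the same argument needs one pebble fewer.

**Theorem 5.5.** *Let $\mathcal D$ be a dart structure and $\mathcal D'$ any non-isomorphic structure with the same vocabulary. Then Spoiler wins $\mathrm{EF}^3(\mathcal D,\mathcal D')$ within $\ell+2$ rounds, where $\ell=\min\{|D|,|D'|\}$.*

*Proof.* Fix a strategy with which Duplicator survives $\ell+2\ge3$ rounds. Both relations of $\mathcal D'$ are then partial functions, since three pebbles would expose a violation. Spoiler puts $p_1$ on a dart $d$, and she answers $d'$. Define $x\sim x'$ as before, now by her replies to $p_2$ in round two.

For each dart $e$ within $\ell$ steps of $d$, fix a walk to it of at most $\ell$ steps. Spoiler follows the walk by moving $p_3$ and $p_1$ alternately. Duplicator's replies are forced, and they end at an element $e'$ that does not depend on the position of $p_2$. Hence $(*)$ holds for $e$. In particular, $x=e\Leftrightarrow x'=e'$ whenever $x\sim x'$.

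It follows that $e\mapsto e'$ is injective, so at most $\ell$ darts lie within $\ell$ steps of $d$. By Lemma 3.2, these are all the darts. Every element of either structure has a partner, so $\sim$ is the bijection $e\mapsto e'$ from $D$ to $D'$. By $(*)$ it preserves the atomic type of every pair, and so it is an isomorphism. □

**Corollary 5.6.** *Both 2-TWL$^{\mathcal D}$ and its count-free variant distinguish a dart structure from every non-isomorphic structure with the same vocabulary.*

Again the dimension is optimal, as we verify in Appendix A.2.

**Proposition 5.7.** *There are two non-equivalent embedded trees that 1-TWL$^{\mathcal D}$ does not distinguish.*

## 6 CONCLUSIONS AND FUTURE WORK

Both completeness theorems follow from the single identity $(*)$, which shows that Duplicator's replies form a bijection and that this bijection preserves the relations. We have not revisited the comparisons that De Santis et al. make among the incomplete tests. Our round bounds are smaller than theirs but still linear. The argument does not decide whether four pebbles can match the logarithmic number of rounds that Grohe & Verbitsky (2006) achieve with five.

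## A LOWER BOUNDS

De Santis et al. check their lower bounds by direct computation. We use the following criterion. Suppose the $k$-tuples of two structures are labeled so that:

- each label occurs equally often in both structures;
- the label of a tuple determines, in the same way in both structures, its atomic type and its aggregate formed with labels in place of colors.

By induction, every $k$-WL color is then a function of the label, so $k$-WL does not distinguish the structures.

### A.1 Proof of Proposition 5.3

Let $\mathcal R$ be the planar cube. Obtain $\mathcal R'$ by reversing the rotation at every vertex of one bipartition class. In either structure, each two-edge path $xzy$ carries exactly one of $T(z,x,y)$ and $T(z,y,x)$, which we call its *direction*. There are no other instances of $T$.

The 4-cycles of the cube are its six planar faces. Around each of them, the four directions agree in $\mathcal R$ and alternate in $\mathcal R'$. Hence $\mathcal R\not\cong\mathcal R'$.

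Label each pair $(u,v)$ by its distance, which determines its atomic type. By the symmetry of the cube, the label also determines the number of vertices $w$ at any prescribed distances from $u$ and $v$. The three distances determine $\mathrm{atp}(u,v,w)$, except for the direction when these vertices form a path. It remains to check that in this case the two directions occur once each.

- If $u,v$ are adjacent, the paths with middle vertex $u$ have $w$ equal to the successor or the predecessor of $v$ around $u$. These give opposite directions. The same holds with middle vertex $v$.
- If $u,v$ are at distance two, the paths pass through their two common neighbors, which are opposite corners of a face. In $\mathcal R$, one path is directed from $u$ to $v$ and the other from $v$ to $u$. The two corners lie in the same bipartition class, so $\mathcal R'$ reverses both directions or neither.

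The criterion therefore applies with $k=2$. □

### A.2 Proof of Proposition 5.7

Start from embeddings of the path and the star with three edges. In the rotation of every original vertex, insert two new leaves after each original neighbor. The resulting trees have maximum degrees 6 and 9, so they are not equivalent.

Label the original darts $0$. Label the darts toward the first and second leaf of each inserted pair $1$ and $2$, and their reverses $\bar1$ and $\bar2$. Each label occurs six times in each tree. The permutation $\sigma$ acts on labels as $0\to1\to2\to0$ and fixes every dart labeled $\bar1$ or $\bar2$. The permutation $\tau$ has no fixed point, preserves the label $0$, and exchanges $i$ with $\bar i$.

Thus the label of $d$ determines its atomic type, the labels of $d,\sigma(d),\sigma^{-1}(d),\tau(d)$, and which of these darts coincide. The type $\mathrm{atp}(d,e)$ depends only on the two labels and on which of these four darts equal $e$. The label of $d$ therefore determines their contribution to its aggregate. It also determines the contribution of the remaining darts, because every label occurs six times in total. The criterion applies with $k=1$. □
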